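# A Busy Beaver Trade-off between Lexical Ambiguity and Size in Categorial Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanazawa's (1993) algorithm learns the $k$-valued classical categorial grammars, those with at most $k$ types per symbol, and finds a smallest $k$-valued grammar for the target. We determine how much smaller a grammar can be if it exceeds the bound by one lexical entry. Over one fixed (large) alphabet, for every $k\ge 2$ and all large $n$, some $k$-valued language has such a grammar of size at most $n$, while all its $k$-valued grammars have size at least $\mathrm{BB}(\Omega(n))$, where BB is the busy beaver function. This is optimal up to the constant in the argument. Indeed, for fixed $k$ and a fixed alphabet, a $k$-valued language decided by an $n$-bit program has a $k$-valued grammar of size at most $\mathrm{BB}(n+O(1))$. For $k=1$, the increase in size over any other categorial grammar for the language is at most doubly exponential.

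*Keywords and Phrases:* busy beaver function, categorial grammar, descriptional complexity, identification in the limit, lexical ambiguity.

## 1 Introduction

A lexicon can be economical in two ways. It can give each word few categories, and it can be short to write down. Both matter to a learner. The first limits the languages that have to be told apart, and the second is the usual ground for choosing among grammars of one language.

In Gold's (1967) model, the context-free languages cannot all be learned from positive data. Shinohara (1990) showed that a bound on the number of rules restores learnability. Kanazawa (1993) obtained the corresponding result for classical categorial grammars with at most $k$ types per symbol, using the unification procedure of Buszkowski and Penn (1990). He also observed that his learner can achieve both kinds of economy: it need never conjecture a grammar that has a smaller $k$-valued equivalent.

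This guarantee compares $k$-valued grammars only with one another. Raising $k$ yields new languages (Kanazawa 1998), but it may also yield shorter grammars for the old ones. The bound is imposed for the sake of learnability, so one would like to know how much it costs in size.

In this paper, we show that for every $k\ge2$, over a sufficiently large fixed alphabet, removing a single type from a single symbol can force a busy beaver increase in size. We prove a matching upper bound, which holds even when the language is given by an arbitrary decision procedure. In the worst case, then, one extra type saves as much as a Turing machine does, up to a constant factor in the argument of the busy beaver function. For rigid grammars ($k=1$) we prove a doubly exponential upper bound, so the condition $k\ge2$ is necessary.

Non-recursive trade-offs go back to Meyer and Fischer (1971). The closest ones we know are between consecutive levels of other hierarchies, such as pushdown automata with bounded derivational ambiguity (Herzog 1997) or boundedly many turns (Malcher 2007). The usual general methods do not apply here. Hartmanis's (1980) method shows that the descriptions with no equivalent in the weaker class are not recursively enumerable. In our case they are (Theorem 3). The general theorem of Beigel and Gasarch (2016) assumes that the weaker class contains all finite languages, which is false of ours. Their trade-offs lie at the second level of the arithmetical hierarchy, whereas ours has the growth associated with the halting problem.

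Our example uses the extra type for a recursion that produces $a^i\#a^i$ for every $i\ge1$. The rest of the grammar makes this recursion redundant except at one value of $i$, the length of a halting computation. It can therefore be replaced by one very long type for another symbol. The main work is to prove that no other analysis of the language avoids a comparable expense.

## 2 Preliminaries

### 2.1 Classical Categorial Grammars

We mostly follow the notation of Kanazawa (1993). *Types* are built from primitive types by forming $B/A$ and $A\backslash B$. One primitive type $t$ is distinguished, and the others are *variables*. A *grammar* $G$ over a finite alphabet $\Sigma$ is a finite set of *entries*, each assigning a type to a symbol. We write $\mathrm{dom}(G)$ for the set of symbols that receive a type, and $\mathrm{SubTp}(G)$ for the set of subtypes of assigned types.

Consider binary trees with a type at each node, in which each leaf is an entry of $G$, and each internal node of type $B$ has daughters of types $B/A,\ A$ or $A,\ A\backslash B$. The daughter of type $A$ is the *argument*, and the other is the *functor*. The yield of such a tree is said to have the type of its root. If that type is $t$, the tree is a *parse* and its yield is a *sentence*. The sentences form $\mathrm L(G)$. Erasing the types from a parse, but recording which daughters are functors, gives an *F-structure*. These form $\mathrm{FL}(G)$.

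The *length* of a type is its number of occurrences of primitive types. The *size* $|G|$ is the sum of the lengths of the types in its entries, so $|\mathrm{SubTp}(G)|\le 2|G|$.

The *head subtypes* of $A$ are $A$ itself and, when $A$ is $B/C$ or $C\backslash B$, the head subtypes of $B$. The shortest of them is primitive and is called the *head*. We shall use the following immediate fact.

**(H)** Descend from a node to a leaf, always taking the functor daughter. The types encountered are exactly those head subtypes of the leaf's type that are at least as long as the type of the starting node.

A grammar is *$k$-valued* if no symbol has more than $k$ types, and *rigid* if it is 1-valued. It is *nearly $k$-valued* if deleting at most one entry makes it $k$-valued. Let $\mathcal C_k$ be the class of $k$-valued grammars over $\Sigma$, and $\mathcal L_k$ the class of their languages. For $L\in\mathcal L_k$, put
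$$\mathrm{size}_k(L)=\min\{\,|G| : G\in\mathcal C_k,\ \mathrm L(G)=L\,\}.$$

A learner *identifies* $\mathcal C_k$ if, on every enumeration of every $L\in\mathcal L_k$, its conjectures eventually settle on one grammar in $\mathcal C_k$ that generates $L$.

**Theorem 1 (Kanazawa 1993, Theorem 2 and section 5.1)** *For each $k$ and $\Sigma$, some computable learner $\varphi_{\mathcal C_k}$ identifies $\mathcal C_k$ and conjectures only grammars $G\in\mathcal C_k$ with $|G|=\mathrm{size}_k(\mathrm L(G))$.*

### 2.2 The Trade-off

Fix a deterministic one-tape Turing machine $M$ with binary input that is universal in the following sense. For every machine $M'$ there is a string $\rho$ such that $M$ halts on $\rho x$ exactly when $M'$ halts on $x$, and takes at least as many steps. Let $\mathrm{BB}(n)$ be the longest running time of $M$ on a halting input of length at most $n$.

A machine can compute a number and then run for that many steps. Hence:

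**(B)** For every partial recursive $f\colon\{0,1\}^*\to\mathbb N$ there is a constant $c$ such that $f(x)\le \mathrm{BB}(|x|+c)$ whenever $f(x)$ is defined.

In particular, BB eventually exceeds every recursive function. Also, for every recursive $f\colon\mathbb N\to\mathbb N$ there is a $c$ with $f(\mathrm{BB}(n))\le\mathrm{BB}(n+c)$ for all large $n$. To see this, apply (B) to $f$ of the running time of $M$ on $x$.

**Definition** $\Delta_k(n)$ is the maximum of $\mathrm{size}_k(\mathrm L(G))$ over the nearly $k$-valued grammars $G$ over $\Sigma$ with $|G|\le n$ and $\mathrm L(G)\in\mathcal L_k$.

**Theorem 2 (Main Theorem)** *There is a finite alphabet $\Sigma_0$ with the following property. For every $k\ge2$ and every finite $\Sigma\supseteq\Sigma_0$, there is a constant $c$ such that, for all sufficiently large $n$,*
$$\mathrm{BB}(\lfloor n/c\rfloor)\ \le\ \Delta_k(n)\ \le\ \mathrm{BB}(cn).$$

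## 3 Upper Bounds

Throughout this section, $\Sigma$ is any finite alphabet.

### 3.1 Properties of RG

Buszkowski's algorithm RG takes a finite set $D$ of F-structures. It gives the type $t$ to the roots and distinct variables to the argument nodes, which determines the types of the functor nodes. It then applies a most general unifier that equates all the types given to the same symbol. If unification succeeds, the result is a rigid grammar $\mathrm{RG}(D)$ with $D\subseteq\mathrm{FL}(\mathrm{RG}(D))$.

A *context* for a type $A$ is a pair $(u,v)$ of possibly empty strings such that $u\gamma v$ would be a sentence if $\gamma$ were a new symbol of type $A$. A grammar $H$ is *adequate* if each member of $\mathrm{SubTp}(H)$ is the type of some string and has a context. Its *degree* $d(H)$ is the number of variables in $\mathrm{SubTp}(H)$ plus the number of symbols of its alphabet outside $\mathrm{dom}(H)$.

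Write $H\sqsubseteq H'$ if some substitution of types for variables turns $H$ into a subset of $H'$. The following collects Lemma 1, Proposition 4, Corollaries 12 and 13, and Lemma 29 of Kanazawa (1993). Part (ii) is due to Buszkowski and Penn (1990).

**Proposition 1** *Let $H$ and $H'$ be rigid grammars over the same alphabet.*

(i) *If $H\sqsubseteq H'$, then $\mathrm{FL}(H)\subseteq\mathrm{FL}(H')$.*

(ii) *If $D\subseteq\mathrm{FL}(H)$ is finite, then $\mathrm{RG}(D)$ exists and $\mathrm{RG}(D)\sqsubseteq H$.*

(iii) *$\mathrm{RG}(D)$ is adequate whenever it exists. Moreover, some adequate rigid $H''\sqsubseteq H$ has $\mathrm{FL}(H'')=\mathrm{FL}(H)$.*

(iv) *If $H$ and $H'$ are adequate and $H\sqsubseteq H'$, then either $d(H')<d(H)$ or they differ only by a renaming of variables.*

### 3.2 The General Case

Let $\Upsilon$ consist of $k$ copies of each symbol of $\Sigma$, and let amb send each copy to its original. The $k$-valued grammars are the images $\mathrm{amb}[H]$ of rigid grammars $H$ over $\Upsilon$, and $\mathrm L(\mathrm{amb}[H])=\mathrm{amb}[\mathrm L(H)]$. An *analysis* of $s\in\Sigma^+$ is an F-structure over $\Upsilon$ whose yield is sent to $s$. Each string has finitely many analyses.

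**Theorem 3** *Fix $k\ge 1$, $\Sigma$, and an effective interpretation of binary strings as programs. There is a constant $c$ such that, whenever a program $\pi$ decides a language $L\in\mathcal L_k$,*
$$\mathrm{size}_k(L)\le\mathrm{BB}(|\pi|+c).$$
*There is also a procedure which, given a program deciding any $L\subseteq\Sigma^+$, halts exactly when $L\notin\mathcal L_k$.*

PROOF. We build a tree of hypotheses as in Kanazawa's Convergence Lemma, but complete it one level at a time, using negative as well as positive information.

Let $\mathcal D_0=\{\emptyset\}$. In round $i$, search, for each $D\in\mathcal D_i$, for the first string $s_D$ on which $L$ and $\mathrm L(\mathrm{amb}[\mathrm{RG}(D)])$ disagree. If all these searches end, let $\mathcal D_{i+1}$ consist of the sets $D\cup\{U\}$ such that $D\in\mathcal D_i$, $s_D\in L$, $U$ is an analysis of $s_D$, and $\mathrm{RG}(D\cup\{U\})$ exists. This is a finite family.

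In such a step, $\mathrm{RG}(D)\sqsubseteq\mathrm{RG}(D\cup\{U\})$, and only the second grammar generates $U$. By Proposition 1, the degree drops. The empty grammar has degree $k|\Sigma|$, so $\mathcal D_{k|\Sigma|+1}$ is empty if it is reached. Let the procedure halt at that point.

If $L\notin\mathcal L_k$, every search ends, and the procedure halts.

Suppose instead that $L=\mathrm L(\mathrm{amb}[H])$ with $H$ rigid. Every $\mathcal D_i$ that is reached contains some $D\subseteq\mathrm{FL}(H)$. Indeed, for such a $D$ we have $\mathrm L(\mathrm{amb}[\mathrm{RG}(D)])\subseteq L$. So $s_D$, if found, lies in $L$ and has an analysis $U\in\mathrm{FL}(H)$, and $\mathrm{RG}(D\cup\{U\})$ exists.

Consequently some round $i\le k|\Sigma|$ never ends. For that $i$, some $D\in\mathcal D_i$ gives a $k$-valued grammar for $L$. Define
$$f_i(\pi)=\max\{\,|\mathrm{RG}(D)|:D\in\mathcal D_i\,\}.$$
These functions are partial recursive, and $\mathrm{size}_k(L)\le f_i(\pi)$ for some $i\le k|\Sigma|$. Apply (B) to each of these finitely many functions and take the largest constant. ∎

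The second assertion is a categorial counterpart of the refutable inference of bounded formal systems studied by Mukouchi and Arikawa (1995).

**Corollary 2** *Fix $\Sigma$ and $j>k\ge1$. There is a constant $c$ such that $\mathrm{size}_k(\mathrm L(G))\le\mathrm{BB}(cn)$ for every $n\geq 1$ and every $j$-valued $G$ with $|G|\le n$ and $\mathrm L(G)\in\mathcal L_k$.*

PROOF. Write $G=\mathrm{amb}[H]$, where $H$ is rigid over $j$ copies of $\Sigma$ and $|H|=|G|$. By Proposition 1(iii), we may replace $H$ by an adequate grammar without changing its language or increasing its size. By (H), every primitive type of that grammar is the head of an assigned type, so there are at most $j|\Sigma|$ of them. The grammar can therefore be written in $O(n)$ bits. Since membership is decidable, Theorem 3 applies to these descriptions. ∎

This proves the upper bound of the Main Theorem.

### 3.3 The Case $k=1$

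The Main Theorem does not depend on this section, whose purpose is to show that its hypothesis $k\ge2$ is needed.

A *weight* is a function $w\colon\Sigma\to\mathbb Q$, extended additively to strings. Let $L^\perp$ be the vector space of weights that vanish on all of $L$. The next lemma rests on van Benthem's (1991) count invariant.

**Lemma 3** *If $H$ is adequate and rigid, then $d(H)=\dim\mathrm L(H)^\perp$.*

PROOF. Choose rational values for the variables of $H$ and for the symbols outside $\mathrm{dom}(H)$. Put
$$w(t)=0,\qquad w(B/A)=w(A\backslash B)=w(B)-w(A),$$
and give each symbol in $\mathrm{dom}(H)$ the value of its type. Every string of type $A$ then has weight $w(A)$. This defines a linear map $\mathbb Q^{d(H)}\to\mathrm L(H)^\perp$. It is injective because each variable is the type of a string.

Conversely, let $w\in\mathrm L(H)^\perp$ and $A\in\mathrm{SubTp}(H)$. Strings of type $A$ exist and share a context, so they have a common weight $w(A)$. These values satisfy the displayed equations, so the map is onto. ∎

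**Theorem 4** *If $|G|\le n$ and $\mathrm L(G)\in\mathcal L_1$, then $\mathrm{size}_1(\mathrm L(G))\le 2^{2^{O(n)}}$. The constant is independent of $\Sigma$, and $G$ may assign any number of types to a symbol.*

PROOF. Let $L=\mathrm L(G)$, which we may assume non-empty, and let $m=|\mathrm{SubTp}(G)|\le2n$. For each type $A$ occurring in a parse, choose a shortest string $s_A$ of type $A$ and a shortest context $(u_A,v_A)$. Removing repetitions of types along paths shows that $|s_A|\le2^m$ and $|u_Av_A|\le m2^m$. The context of $t$ is empty. Let $S$ consist of the following sentences:

- $u_As_Av_A$, for each such $A$;
- $u_A\gamma v_A$, for each entry $\langle\gamma,A\rangle$ used in a parse;
- $u_Bs_{A}s_{A'}v_B$, whenever a parse has a node of type $B$ with daughters of types $A,A'$, in that order.

If $w\in S^\perp$, then $w(\gamma)=w(s_A)$ and $w(s_B)=w(s_A)+w(s_{A'})$ in these situations. By induction, the yield of any node of type $A$ in a parse has weight $w(s_A)$. Since $w(s_t)=0$, it follows that $S^\perp=L^\perp$. At most $n$ symbols occur in $L$, so we can shrink $S$ to at most $n$ sentences and keep this equality.

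Let $H$ be an adequate rigid grammar for $L$. Let $D\subseteq\mathrm{FL}(H)$ contain one F-structure for each member of $S$. Then $\mathrm{RG}(D)\sqsubseteq H$ and $S\subseteq\mathrm L(\mathrm{RG}(D))\subseteq L$. By Lemma 3, the two grammars have the same degree. By Proposition 1(iv), $\mathrm{RG}(D)$ generates $L$.

The set $D$ has $2^{O(n)}$ nodes, and before unification every subtype is the type of a node. A unification step replaces a variable by an existing subtype not containing it, which does not increase the number of distinct subtypes. A type with $N$ distinct subtypes has length at most $2^N$. As $\mathrm{RG}(D)$ has at most $n$ entries, the bound follows. ∎

## 4 Proof of the Main Theorem

It remains to prove the lower bound. Fix $k\ge2$.

### 4.1 The Languages

Write a halting computation of $M$ as the list of its configurations, each followed by a separator, with every second configuration reversed. Let $V_0\subseteq\Gamma_0^+$ be the set of these strings. Then $\Gamma_0^+-V_0$ is context-free (Hartmanis 1967; Hopcroft and Ullman 1979, section 8.6).

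Let $e_x$ be the initial configuration for input $x$, followed by a separator, so that $|e_x|=|x|+O(1)$. We may assume that $M$ always makes at least one step. If $M$ halts on $x$, exactly one member of $V_0$ properly extends $e_x$, and its length is at least the running time. Otherwise none does.

For use in section 5.2, add a letter $\diamond$ and put
$$\Gamma=\Gamma_0\cup\{\diamond\},\qquad V=V_0\cup{\diamond}V_0{\diamond}^*.$$
The set $\Gamma^+-V$ is context-free, being the union of $\Gamma_0^+-V_0$, ${\diamond}(\Gamma_0^+-V_0){\diamond}^*$, and a regular set.

The alphabet $\Sigma_0$ contains four symbols $a,b,y,z$. For each $\gamma\in\Gamma\cup\{\triangleright,\circ,\#\}$, it also contains $K$ symbols $\gamma_1,\dots,\gamma_K$. Inside a string over $\Sigma_0$, the letter $\gamma$ abbreviates the *block* $\gamma_1\cdots\gamma_K$. For $h\in\Gamma^+$, however, $|h|$ is still the length over $\Gamma$. The constant $K$ is fixed in section 4.2 and does not depend on $k$. Blocks spread lexical ambiguity over several symbols, an idea also used, with a different construction, by Vishnikin and Okhotin (2025).

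For $h\in\Gamma^+$, $i\ge1$ and $r,j,r'\ge0$, define the *frame*
$$F(h;r,i,j,r')\;=\;\triangleright\,h\,b^{r}\circ a^{i}\,\#\,a^{j}\,\#\,b^{r'}\circ .$$
A frame determines its five parameters.

**Definition** For $e\in\Gamma^+$, the language $L_e$ consists of:

(a) the strings $y^qa^iz^qa^i$ with $1\le q<k$ and $i\ge0$;

(b) the frames $F(h;r,i,j,r')$ such that $h\notin V$ or $i\ne|h|$;

(c) the frames $F(h;r,i,i,r)$ with $h\in e\Gamma^+$.

Informally, (a) uses up $k-1$ types of $a$, and (b) uses one more. In a small grammar, (c) will demand yet another. The matching runs of $b$ in (c) stop a grammar from comparing the second run of $a$ directly with $h$.

### 4.2 Two Grammars

**Lemma 4** (i) *$L_e$ has a nearly $k$-valued grammar of size $O(|e|)$, with the constant depending on $k$.*

(ii) *If $V\cap e\Gamma^+$ has at most one member, then $L_e\in\mathcal L_k$.*

PROOF. We first write context-free rules, with start symbol $t$. Take a grammar in Greibach normal form for $\Gamma^+-V$, with start symbol $I$ and otherwise fresh non-terminals. Add the following rules, for $g\in\Gamma$ and $1\le q<k$:
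$$
\begin{aligned}
&P\to aP\mid \#, \qquad R\to bR\mid \circ, \qquad J\to gJ\mid g,\qquad Q\to gQa\mid gRa,\\
&t\to y^qW_q,\qquad W_q\to aW_qa\mid z^q,\\
&t\to \triangleright IRaPPR\ \mid\ \triangleright QaPPR\ \mid\ \triangleright JQ\#PR,\\
&t\to \triangleright eJY\circ,\qquad Y\to bYb.
\end{aligned}
$$
The second line gives (a). Since $Q$ derives the strings $hb^r\circ a^{|h|}$, the rules on the third line give the frames with $h\notin V$, with $i>|h|$, and with $i<|h|$, respectively. Together these are (b).

The *short* grammar has the further rules
$$Y\to\circ Z\#,\qquad Z\to a\#a,\qquad Z\to aZa,$$
which give (c). The *long* grammar has instead the single rule
$$Y\to\circ\, a^N\#a^N\#,$$
where $N$ is the length of the member of $V\cap e\Gamma^+$, or $1$ if there is none. This gives the part of (c) with $i=N$. Under the hypothesis of (ii), the rest of (c) is contained in (b). So the long grammar then also generates $L_e$.

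Next we choose in each rule an occurrence of a terminal, its *carrier*.

- The rules $P\to aP$, $W_q\to aW_qa$ and $Z\to aZa$ are carried by $a$.
- The rules $R\to bR$ and $Y\to bYb$ are carried by $b$.
- The rules $t\to y^qW_q$ and $W_q\to z^q$ are carried by $y$ and $z$, respectively.

Every other rule of either grammar contains a block. The number of these rules is independent of $k$, $e$ and $N$, and we take it to be $K$. The $i$-th of them is carried by the $i$-th symbol of one of its blocks. Thus a block symbol carries at most one rule.

Regard the non-terminals as primitive types, and put $[A]=A$ for each of them. Put $[a]=P/P$ and $[b]=R/R$. For every other $\gamma\in\Sigma_0$, let $[\gamma]$ be a fresh primitive type, and assign $[\gamma]$ to $\gamma$. For a rule $A\to S_1\cdots S_i\,\gamma\,S'_1\cdots S'_j$ with the displayed $\gamma$ as carrier, assign to $\gamma$ the type
$$[S_i]\backslash\bigl(\cdots\bigl([S_1]\backslash((\cdots(A/[S'_j])\cdots)/[S'_1])\bigr)\cdots\bigr).$$
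Note that $P\to aP$ and $R\to bR$ yield the assignments of $[a]$ to $a$ and $[b]$ to $b$.

We claim that, for every terminal or non-terminal $S$, the strings of type $[S]$ are exactly those derivable from $S$. Induction on derivations shows that derivable strings have this type. For the converse, use induction on the length of the string. By (H), $[S]$ is a head subtype of the type $E$ of the leaf reached by following functors from the root.

- If $S$ is a non-terminal, then $E$ comes from a rule for $S$, and all its arguments have been supplied. The induction hypothesis applies to them.
- If $[S]$ is a fresh primitive type, no rule has it as head. So $E=[S]$, and the string is $S$.
- If $S=a$, then $E$ comes from one of the two rules for $P$. The type for $P\to\#$ has only fresh primitive arguments, so $P/P$ is not among its head subtypes. Hence $E=P/P$, and the string is $a$. The case $S=b$ is the same.

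Both categorial grammars therefore generate the required language. A block symbol has at most two types, $b$ has two, and $y$ and $z$ have $k$ each. The symbol $a$ has $k$ types in the long grammar and $k+1$ in the short one. Finally, the length of each type is linear in the length of its rule, and only one rule of the short grammar depends on $e$. ∎

### 4.3 Loops

Now let $G$ be any grammar, and let $m=|\mathrm{SubTp}(G)|$.

**Definition** A *loop* in a parse is a pair $(\mu,\nu)$ of nodes of the same type, with $\nu$ properly below $\mu$. The yield of $\mu$ consists of a *left part*, the yield of $\nu$, and a *right part*. The leaves in the left and right parts are the *leaves of the loop*. If all of them bear the symbol $\gamma$, the loop is a *$\gamma$-loop*.

A loop has at least one leaf. It can be deleted or repeated, and a copy of it can be inserted at any node of the same type in any parse. Each operation produces a parse.

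**Lemma 5** (i) *For every $l\ge1$, a sufficiently long parse with exactly $l$ leaves other than $\gamma$ has a $\gamma$-loop.*

(ii) *A parse that has a $\gamma$-loop has one with at most $m2^m$ leaves.*

PROOF. A subtree without loops has height less than $m$, and hence at most $2^m$ leaves.

(i) Suppose there is no $\gamma$-loop. The nodes that dominate a leaf other than $\gamma$ fall into fewer than $2l$ chains, the nodes of each chain dominating the same such leaves. No type repeats within a chain, so there are at most $2lm$ of these nodes. Each has at most one daughter dominating only $\gamma$'s, and the subtree of that daughter has no loop. So the parse has at most $l+2lm2^m$ leaves.

(ii) Take a $\gamma$-loop with as few leaves as possible. The only repetition of a type on its path is between the endpoints, so the path has at most $m$ edges. The subtrees hanging off the path have no loops. ∎

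Lower bounds on the number of non-terminals are classically proved by exhibiting incompatible recursions (Gruska 1969). We need to count the entries of a single symbol, and one entry can contribute arbitrarily many subtypes. The next definition attaches each recursion to an entry.

**Definition** Let $(\mu,\nu)$ be an $a$-loop. A functor has a longer type than its mother, so the path from $\mu$ to $\nu$ includes a step from some node to its argument daughter. Choose such a node, and call it the *pivot*. The path that starts at the pivot and follows functors down to a leaf is the *stem*. The type of that leaf is the *anchor*.

The nodes of the stem other than the pivot dominate only leaves of the loop. In particular, the anchor is a type assigned to $a$.

**Lemma 6** *If two $a$-loops, possibly in different parses, have the same anchor, then the type of the pivot of one occurs on the stem of the other.*

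PROOF. Both pivot types are head subtypes of the anchor. By (H), whichever is at least as long as the other occurs on both stems. ∎

### 4.4 Counting the Types of $a$

**Lemma 7 (Counting Lemma)** *Suppose that $\mathrm L(G)=L_e$ and that $G$ assigns at most $k$ types to $a$. Let $m=|\mathrm{SubTp}(G)|$. Then every $h\in V\cap e\Gamma^+$ satisfies*
$$|h|\le 2^{\,m(m2^m+1)}.$$

PROOF. Suppose that some $h\in V\cap e\Gamma^+$ has length $N>2^{m(m2^m+1)}$. We find $k+1$ $a$-loops $\lambda_0,\dots,\lambda_k$, and then show that no two of them can share an anchor.

Give the symbols $y$, $z$, $\#_1$, $\triangleright_1$ the weights $-1$, $1$, $k$, $-2k$, respectively, and give all other symbols weight $0$. Every sentence has weight $0$. Subtrees of the same type can be exchanged between parses, so their yields have the same weight. We call this the weight of the type.

*Step 1: the loop $\lambda_0$.* Fix $g\in\Gamma$. For $i\ge2$, the frame $F(g;0,i,0,0)$ is a sentence whose $a$'s form a single run. By Lemma 5, for large $i$ a parse of it has an $a$-loop with $p\le m2^m$ leaves.

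Repeat this loop once, and let $\lambda_0$ be the loop between the two copies of its pivot. It is again an $a$-loop with $p$ leaves, in a sentence with a single run of $a$. We take its upper node as its pivot, and call its type $X$.

If $X$ has non-zero weight, the yield of the lower node contains a symbol other than $a$. Since there is only one run of $a$, we obtain:

(1) If $X$ has non-zero weight, the left part or the right part of $\lambda_0$ is empty.

*Step 2: the loops $\lambda_1,\dots,\lambda_{k-1}$.* For $1\le q<k$ and large $i$, a parse of $y^qa^iz^qa^i$ has an $a$-loop $\lambda_q$. Repeating it must lengthen both runs of $a$ equally. So its left part lies in the first run, its right part lies in the second, and both are non-empty. The yield of its pivot therefore belongs to $a^*z^qa^*$ and has weight $q$.

*Step 3: the loop $\lambda_k$.* By the definition of $L_e$:

(2) $F(h;r_1,N,j,r_2)\in L_e$ if and only if $j=N$ and $r_1=r_2$.

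Choose $r$ so large that a parse $T$ of $F(h;r,N,N,r)$ has a $b$-loop. By (2), repeating this loop lengthens both runs of $b$. So the yield of its upper node begins in the first run of $b$ and ends in the second. The yields of any two nodes are nested or disjoint. Hence:

(3) No node of $T$ has a yield that begins in $h$ and ends in the second run of $a$.

**Claim** *If a loop of $T$ has a leaf in the second run of $a$, then its left part lies in the first run of $a$, its right part lies in the second, and both are non-empty.*

Repeating the loop produces a sentence containing $\triangleright_1$, which must be a frame. All frames have the same number of occurrences of each symbol of the blocks $\triangleright$, $\circ$, $\#$. So the loop has no leaf in these blocks, and neither of its parts extends across one.

If the loop had a leaf in $h$, its left part would begin in $h$ and its right part would lie in the second run of $a$, contrary to (3). Repetition thus leaves $h$ unchanged. If the loop had no leaf in the first run of $a$, repetition would give some $F(h;r_1,N,j,r_2)$ with $j>N$, contrary to (2). This proves the claim.

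As in Ogden's (1968) lemma, mark the $N$ leaves of the second run of $a$. Descend from the root of $T$, always choosing a daughter that has at least half of its mother's marked leaves. At no fewer than $\log_2N$ nodes on this path, the other daughter also has a marked leaf. Since $\log_2N>m(p+1)$, some $p+2$ of these nodes have the same type. Call them $\mu_0,\dots,\mu_{p+1}$, from the top down. Any two of them form a loop with a marked leaf, to which the claim applies.

Put $\lambda_k=(\mu_p,\mu_{p+1})$. This is an $a$-loop. The yield of its pivot belongs to $a^*\#a^*$ and has weight $k$.

Two of the $p+1$ nodes $\mu_0,\dots,\mu_p$ have yields beginning at positions congruent modulo $p$. The loop between them gives:

(4) For some $l\ge1$, there is a loop of $T$ whose deletion removes exactly $lp$ symbols from the first run of $a$, removes at least one from the second, and changes nothing else in the sentence. The deletion leaves the subtree at $\mu_p$ intact.

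*Step 4: comparing anchors.* Since $a$ has at most $k$ types, two of $\lambda_0,\dots,\lambda_k$ have the same anchor. By Lemma 6, the pivot type of one occurs on the stem of the other.

For $q\ge1$, the pivot of $\lambda_q$ has weight $q$. Every stem node other than a pivot has weight $0$. So the only place where the pivot type of $\lambda_q$ can occur on another of these stems is the pivot of $\lambda_0$. In every case, therefore, $X$ is the type of a node $\xi$ on the stem of some $\lambda_q$ with $q\ge1$.

Insert $\lambda_0$ at $\xi$. All $p$ new symbols go into the same run of $a$. If $\xi$ is not the pivot, this holds because its yield lies within one run. If $\xi$ is the pivot, then $X$ has weight $q\neq0$, and it holds by (1).

If $q<k$, the result is a sentence $y^qa^iz^qa^j$ with $i\ne j$, which is impossible. So $q=k$, and there are two cases.

CASE 1. The insertion lengthens the second run. Then $F(h;r,N,N+p,r)$ is a sentence, contrary to (2).

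CASE 2. The insertion lengthens the first run. Starting from $T$, make the deletion in (4), which preserves $\xi$, and insert $l$ copies of $\lambda_0$ at $\xi$. The first run has length $N$ again, while the second is shorter than $N$. This too contradicts (2). ∎

### 4.5 The Lower Bound

Since $|\mathrm{SubTp}(G)|\le2|G|$, the Counting Lemma gives a strictly increasing recursive function $f$ such that $|h|\le f(|G|)$ for every $k$-valued grammar $G$ for $L_e$ and every $h\in V\cap e\Gamma^+$.

For large $l$, choose an input $x$ with $|x|\le l$ on which $M$ halts after $\mathrm{BB}(l)$ steps. Then $V\cap e_x\Gamma^+$ has exactly one member $h$, and $|h|\ge\mathrm{BB}(l)$. By Lemma 4, the language $L=L_{e_x}$ belongs to $\mathcal L_k$ and has a nearly $k$-valued grammar of size at most $c_1l$, for a constant $c_1$. By the consequence of (B) noted in section 2.2, there is a constant $c_2$ such that
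$$f(\mathrm{size}_k(L))\ \ge\ |h|\ \ge\ \mathrm{BB}(l)\ \ge\ f(\mathrm{BB}(l-c_2)).$$
Hence $\mathrm{size}_k(L)\ge\mathrm{BB}(l-c_2)$. Taking $l=\lfloor n/c_1\rfloor$ gives $\Delta_k(n)\ge\mathrm{BB}(\lfloor n/(2c_1)\rfloor)$ for all large $n$. Together with Corollary 2, this proves Theorem 2. ∎

## 5 Discussions

### 5.1 Simplicity

Let $k\ge2$ and $\Sigma\supseteq\Sigma_0$, and present an enumeration of the language of section 4.5 to two of the learners of Theorem 1. The learner $\varphi_{\mathcal C_{k+1}}$ settles on a grammar of size at most $n$. The learner $\varphi_{\mathcal C_k}$ settles on one of size at least $\mathrm{BB}(\lfloor n/c\rfloor)$. Both are correct, and each answer is smallest in its class. Since the gap is a property of the language, no change of algorithm removes it.

**Corollary 8** *Let $k\ge2$, let $\Sigma\supseteq\Sigma_0$ be finite, and let $f$ be recursive. There is an $L\in\mathcal L_k$ on which every learner that identifies $\mathcal C_k$, computable or not, converges to a grammar of size greater than $f(\mathrm{size}_{k+1}(L))$.*

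PROOF. We may assume that $f$ is non-decreasing. Choose $n$ large enough that Theorem 2 applies and $\mathrm{BB}(\lfloor n/c\rfloor)>f(n)$. By the definition of identification, the final conjecture is $k$-valued. ∎

The Counting Lemma restricts only the symbol $a$, and it bounds the number of distinct subtypes. So the lower bound survives if all other symbols may be arbitrarily ambiguous, or if repeated subtypes are stored only once.

The cost also does not compound. By Corollary 2, lowering the bound from any fixed $j$ to $k$ costs at most $\mathrm{BB}(O(n))$ on languages in $\mathcal L_k$, although for $k\ge2$ and $\Sigma\supseteq\Sigma_0$ each single step can cost $\mathrm{BB}(\Omega(n))$.

### 5.2 Deciding Whether a Type Can Be Saved

The same languages determine how hard it is to tell whether the extra entry is needed at all.

**Theorem 5** *For $k\ge2$ and finite $\Sigma\supseteq\Sigma_0$, the set of nearly $k$-valued grammars $G$ with $\mathrm L(G)\in\mathcal L_k$ is $\Pi^0_1$-complete.*

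PROOF. The set is $\Pi^0_1$ by Theorem 3. Given $x$, construct the grammar of Lemma 4(i) for $e={\diamond}e_x$. If $M$ does not halt on $x$, then $V\cap e\Gamma^+$ is empty, so $L_e\in\mathcal L_k$ by Lemma 4(ii). If $M$ halts on $x$, then $V\cap e\Gamma^+$ contains arbitrarily long strings, so $L_e\notin\mathcal L_k$ by the Counting Lemma. ∎

We leave two quantitative questions open. The alphabet $\Sigma_0$ is large, since it encodes a universal machine with two types per block symbol, and we do not know the smallest alphabet for which Theorem 2 holds. Nor do we know whether the second exponential in Theorem 4 is necessary.
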